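\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Eff}{\mathit{Eff}}

\title{Lifted Mutual Exclusion Invariants in Temporal Planning:\\
A Polynomial Test that Is Locally Complete for Plain Templates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a template of atoms is a mutual exclusion invariant of a PDDL2.1 domain. Bernardini, Fagnani and Smith gave two sufficient conditions, both of which restrict how durative actions overlap. We replace them by one condition, \emph{view safety}, which follows at most four running actions at a time. We assume that the template is \emph{proper}; this excludes only actions that cannot run without violating it. View safety then implies invariance, holds whenever either earlier condition does, and holds in cases where both fail.

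For \emph{plain} templates, which are proper and have no negative or at-end conditions on their atoms, the test is exact for \emph{local invariance}. This means invariance along all executions, finished or not, of the domain restricted to the template's literals, with free durations and self-overlap. Under injective grounding and mild syntactic conventions, local invariance of a plain template is decidable, for all numbers of objects at once, in time polynomial in the lifted domain. The problem becomes EXPSPACE-hard with at-end conditions, coNP-hard with negative conditions or without properness, and undecidable with both at-end and negative conditions.
\end{abstract}

\section{Introduction}

This paper gives a test for mutual exclusion invariants in temporal planning domains written in PDDL2.1 \citep{FL03}. Such an invariant says that no two atoms of a given set ever hold together. In a warehouse, for example, a hoist is never both available and lifting a crate, and it never lifts two crates. The atoms that describe the hoist can therefore be merged into one state variable.

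\citet{BFS17,BFS18} extended the lifted invariant synthesis of \citet{H09} to durative actions. Their main theorem proves invariance when every action is safe in isolation and the potentially dangerous actions cannot intertwine. A companion theorem allows overlap but asks more of each action. The conditions of both theorems are sufficient only, and a domain that mixes the two kinds of action can escape both.

We allow actions to overlap and compute which small groups of them can be running in each state. Our main result is that, for a large syntactic class, groups of three actions and one specially chosen fourth lose none of the information that the template's literals carry about invariance. We prove this for ground actions and then lift it to schemas.

\subsection{Motivations}

When a sufficient test rejects a template, we cannot tell whether the domain or the test is at fault. An efficient exact test for whole planning tasks is out of reach, since inferring mutex groups is as hard as planning even without time \citep{FK18}. A more reasonable aim is to decide whether invariance follows from the conditions and effects on the template's own atoms. We call this \emph{local invariance}. It is the most that a sound test can establish from those literals alone.

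\subsection{Contributions of the paper}

The first three results concern proper templates (Definition~\ref{def:plain}).
\begin{itemize}
\item View safety implies invariance (Theorem~\ref{thm:sound}). It follows from the hypotheses of either of the two invariance theorems of \citet{BFS17} (Theorem~\ref{thm:compare}), and the converse fails (Example~\ref{ex:strict}).
\item If no negative or at-end condition mentions the template's atoms, then view safety of the domain restricted to those atoms is necessary and sufficient for local invariance (Theorem~\ref{thm:exact}). It can be checked in polynomial time (Corollary~\ref{cor:poly}).
\item For the same templates, and under the conventions of Section~\ref{sec:lifted}, local invariance for all sets of objects is decidable in time polynomial in the lifted domain. For other proper templates, the lifted test is sound, and it is polynomial when the number of counted variables is bounded (Theorem~\ref{thm:lifted}).
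\item Unless $\mathrm{P}=\mathrm{NP}$, none of the three restrictions behind the exact polynomial test can be dropped (Theorem~\ref{thm:hard}).
\end{itemize}

\subsection{Organisation of the paper}

Sections~\ref{sec:exec} and~\ref{sec:inv} fix the semantics and define local invariance. Section~\ref{sec:views} introduces view safety, and Section~\ref{sec:cond} contains the results for ground actions. Section~\ref{sec:lifted} lifts them, and Section~\ref{sec:hard} gives the lower bounds. Related work and open questions follow in Sections~\ref{sec:related} and~\ref{sec:concl}. The longer proofs are in the Appendix.

\section{Executions of Planning Tasks}\label{sec:exec}

\subsection{Events, happenings and steps}

We use the canonical form of \citet{BFS17}, in which conditions and effects are sets of literals, and there are no conditional effects or numeric fluents. A state is a set of ground atoms. A durative ground action is a triple $a=(a^{st},a^{inv},a^{end})$. The fragment $a^{inv}$ has no effects, and its preconditions form the \emph{over-all condition} of $a$. The preconditions of $a^{end}$ are its \emph{at-end conditions}.

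An \emph{event} $e$ is an instantaneous ground action, a start fragment or an end fragment. It has preconditions $\Pre^\pm_e$ and effects $\Eff^\pm_e$. Two events \emph{interfere} if one adds or deletes an atom in a precondition of the other, or adds an atom that the other deletes. A \emph{happening} is a finite, possibly empty, multiset $H$ of pairwise non-interfering events. Throughout, two copies of an action or event are treated like distinct ones. If all events of $H$ are applicable in $s$, the result is
\[
\xi(s,H)=\Bigl(s\setminus\bigcup_{e\in H}\Eff^-_e\Bigr)\cup\bigcup_{e\in H}\Eff^+_e .
\]
We write $\le$, $+$ and $-$ for inclusion, sum and difference of multisets.

\begin{proposition}[Sub-happenings]\label{prop:sub}
Let $H$ be applicable in $s$, and let $H_0\le H$. Put $s'=\xi(s,H)$ and $u=\xi(s,H_0)$. Then:
\begin{enumerate}[(i)]
\item $s\cap s'\subseteq u\subseteq s\cup s'$;
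\item $H-H_0$ is applicable in $u$ and leads to $s'$.
\end{enumerate}
\end{proposition}

\begin{proof}
If an event of $H$ deletes an atom of $s'$, then some event adds that atom, and by non-interference it is the same event. Also, every atom added by $H_0$ lies in $s'$. This gives (i). For (ii), $H_0$ does not touch the preconditions of $H-H_0$, and $H-H_0$ deletes nothing that $H_0$ adds.
\end{proof}

\begin{definition}[Execution]
A \emph{configuration} $(s,R)$ consists of a state $s$ and a finite multiset $R$ of \emph{running} durative actions whose over-all conditions hold in $s$. A happening $H$ makes a \emph{step} from a configuration $(s,R)$ to a configuration $(s',R')$ if:
\begin{itemize}
\item $H$ is applicable in $s$ and $s'=\xi(s,H)$;
\item the end fragments in $H$ belong to distinct occurrences in $R$;
\item $R'$ is obtained from $R$ by removing these occurrences and adding those started by $H$.
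\end{itemize}
An \emph{execution} from $s_0$ is a finite sequence of steps beginning at $(s_0,\emptyset)$.
\end{definition}

Every executable plan whose durative actions have positive durations yields an execution. Like the conditions of \citet{BFS17}, executions ignore duration constraints and allow an action to overlap itself. They may also stop while actions are still running.

\subsection{Running example: the \textsf{Hoist} domain}

Our example is the part of the \textsf{Depot} benchmark that describes a hoist $x$ and a crate $y$, with one change: \texttt{lift} holds the crate only when it ends. Write $\mathit{av}$ for \texttt{available}$(x)$ and $\mathit{lf}_y$ for \texttt{lifting}$(x,y)$.
\begin{center}
\begin{tabular}{l|l|l|l}
action & at start & over all & at end\\\hline
\texttt{lift} & requires and deletes $\mathit{av}$ & & adds $\mathit{lf}_y$\\
\texttt{unload} & requires and deletes $\mathit{av}$, adds $\mathit{lf}_y$ & & \\
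\texttt{drop}, \texttt{load} & & $\mathit{lf}_y$ & deletes $\mathit{lf}_y$, adds $\mathit{av}$
\end{tabular}
\end{center}

\section{Mutual Exclusion Invariants and Local Invariance}\label{sec:inv}

Until Section~\ref{sec:lifted}, we fix a finite ground domain and a set $Z$ of atoms, which is one instantiation of a template. The \emph{weight} of a state is $w(s)=|s\cap Z|$. We also fix a set $I$ of initial states, all of weight at most one. A configuration is \emph{reachable} if an execution from a state of $I$ leads to it.

\begin{definition}[Invariance and local invariance]
The set $Z$ is \emph{invariant} if every reachable configuration has weight at most one. The \emph{projection} of the domain is obtained by erasing all atoms outside $Z$ from conditions, effects and initial states. The set $Z$ is \emph{locally invariant} if it is invariant in the projection.
\end{definition}

Invariance in this sense implies invariance along valid plans, which is the notion of \citet{BFS17}. It also covers the unfinished plans that a forward search generates. Executions project to executions, so local invariance implies invariance. Since the projection is itself a domain, a sound test for invariance that reads only the literals on $Z$ can accept only locally invariant sets.

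\begin{definition}[Proper and plain sets]\label{def:plain}
A durative action is a \emph{lock} if its over-all condition requires an atom of $Z$ to be true. Otherwise it is \emph{free}.
\begin{itemize}
\item $Z$ is \emph{proper} if every lock $a$ requires exactly one such atom, denoted $p_a$, and $a^{st}$ adds no atom of $Z$ other than $p_a$.
\item $Z$ is \emph{plain} if it is proper and no negative or at-end condition mentions an atom of $Z$.
\end{itemize}
\end{definition}

An action that breaks properness produces weight at least two whenever it starts. Hence it can never be used if $Z$ is invariant. In the \textsf{Hoist} domain, the set consisting of $\mathit{av}$ and all the atoms $\mathit{lf}_y$ is plain, and the locks are \texttt{drop} and \texttt{load}.

\section{Views of Running Actions}\label{sec:views}

Let $Z$ be proper. We describe a configuration by its small parts, following the view abstraction of \citet{AHH13}. There is one running action that must not be forgotten. If the current atom was made true by the start of a lock, then that lock has to end before, or when, the atom becomes false. Forgetting the lock would create behaviour that the domain does not have, so we mark it.

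\begin{definition}[Marked step]
A \emph{marked configuration} $(s,\ell,R)$ is a configuration $(s,\ell+R)$ with $w(s)\le1$, where the \emph{mark} $\ell$ is either empty or one occurrence of a lock. A \emph{marked step} is a step from it, by a happening $H$, to a state $s'$ with $w(s')\le 1$, in which the new mark is set as follows.
\begin{enumerate}[(i)]
\item If $s'\setminus s$ contains an atom of $Z$, choose an event of $H$ that adds it. This event is the \emph{carrier}. If the carrier starts a lock, that occurrence is the new mark. If not, the new mark is empty.
\item Otherwise, the mark is kept, unless $H$ ends it, in which case the new mark is empty.
\end{enumerate}
\end{definition}

In case (i), a non-empty old mark necessarily ends in $H$, because its atom is false in $s'$.

\begin{definition}[View safety]
The \emph{views} of $(s,\ell,R)$ are the triples $(s,\ell,M)$ with $M\le R$ and $|M|\le3$. A set of views \emph{covers} a marked configuration if it contains all its views. Let $\cV$ be the least set such that:
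\begin{enumerate}[(i)]
\item $(s_0,\emptyset,\emptyset)\in\cV$ for every $s_0\in I$;
\item if $\cV$ covers the source of a marked step, it covers the target.
\end{enumerate}
The set $Z$ is \emph{view-safe} if no step from a marked configuration covered by $\cV$ reaches weight two or more.
\end{definition}

This definition involves configurations and happenings of any size. In the projection, small ones suffice. Call a step \emph{small} if at most six action occurrences in total are running before it, or are started or executed by it.

\begin{proposition}[Small steps]\label{prop:small}
Let $Z$ be proper, and let $\cU$ be any set of views of the projection. Consider the steps of the projection whose source is covered by $\cU$.
\begin{enumerate}[(i)]
\item Every view of the target of such a marked step is a view of the target of a small one.
\item If such a step reaches weight two or more, then so does a small one.
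\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor:poly}
For proper $Z$, view safety in the projection is decidable in time polynomial in $|Z|$ and the number $A$ of ground actions.
\end{corollary}

\begin{proof}
There are $O(|Z|A^4)$ views, and $O(|Z|A^6)$ small steps from marked configurations. Apply small marked steps until no new view appears. Then look for a small step from a covered configuration to weight two or more.
\end{proof}

\section{Conditions for Invariance}\label{sec:cond}

\subsection{A sufficient condition}

\begin{theorem}[Soundness]\label{thm:sound}
Let $Z$ be proper. If $Z$ is view-safe, it is invariant. If $Z$ is view-safe in the projection, it is locally invariant, and hence invariant.
\end{theorem}

\begin{proof}
Suppose that an execution first exceeds weight one at its last step. Mark the earlier steps, choosing carriers arbitrarily. By induction, $\cV$ covers all the resulting marked configurations, so the last step contradicts view safety. The second claim is the first one applied to the projection.
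\end{proof}

\subsection{Comparison with isolation and non-intertwining}

We recall what we need from Theorems~49 and~51 of \citet{BFS17}. An event is \emph{strongly safe} if it never leads from weight at most one to weight at least two. Let $\Delta$ be the set of durative actions whose start or end is not strongly safe. We call the starts and ends of these actions $\Delta$-starts and $\Delta$-ends.

The auxiliary event $a_*^{end}$ is $a^{end}$ with the over-all condition of $a$ added to its preconditions. The auxiliary event $a_*^{st}$ is $a^{st}$ with the additional preconditions $\Pre^\pm_{a^{inv}}\setminus\Eff^\pm_{a^{st}}$. The hypotheses of both theorems imply:
\begin{itemize}
\item[(H0)] Every instantaneous action is strongly safe, and every sequence $(a_*^{st},a_*^{end})$ is executable from some state.
\end{itemize}
Those of Theorem~49, on relevant right isolated actions, also imply:
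\begin{itemize}
\item[(H1)] For $a\in\Delta$, both $a_*^{st}$ and $a_*^{end}$ are strongly safe. If two running occurrences of actions in $\Delta$ can end together in a state of weight at most one, their ends add at most one atom of $Z$ between them.
\end{itemize}

For the second theorem, define an \emph{$a$-run} to be a sequence of happenings $H_1,\dots,H_n$, applicable in turn from a state of weight at most one, such that:
\begin{itemize}
\item $H_1$ consists of starts and contains $a^{st}$, and $H_n=\{a^{end}\}$;
\item the over-all condition of $a$ holds in all states between $H_1$ and $H_n$;
\item the over-all condition of any action holds just after each of its starts and just before each of its ends.
\end{itemize}
Starts and ends need not be paired. Inserting the over-all fragments turns an $a$-run into a reachable admissible sequence in the sense of \citet{BFS17}. The hypotheses of their main result, Theorem~51 on relevant non-intertwining actions, therefore imply:
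\begin{itemize}
\item[(H2)] For $a\in\Delta$, the event $a_*^{st}$ is strongly safe, and $(a_*^{st},a_*^{end})$ never leads from weight at most one to weight at least two. Moreover, in every $a$-run:
\begin{itemize}
\item[(N1)] $H_1$ contains only one $\Delta$-start;
\item[(N2)] if $H_1=\{a^{st}\}$ and $H_j$ contains a $\Delta$-start, with $1<j<n$, then one of $H_2,\dots,H_j$ contains a $\Delta$-end;
\item[(N3)] if $H_1=\{a^{st}\}$ and $H_2,\dots,H_{n-1}$ contain no $\Delta$-start or $\Delta$-end, then they add no atom of $Z$.
\end{itemize}
\end{itemize}

\begin{theorem}[Comparison]\label{thm:compare}
Let $Z$ be proper. If (H0) holds together with (H1) or (H2), then $Z$ is view-safe.
\end{theorem}

For proper sets, Theorem~\ref{thm:sound} thus contains both earlier theorems, including their use of negative conditions, at-end conditions and atoms outside $Z$. When their hypotheses hold in the projection, the polynomial test of Corollary~\ref{cor:poly} accepts.

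\subsection{A necessary and sufficient condition}

We now come to the central result. It places no safety requirement on individual actions and no restriction on how they overlap.

\begin{theorem}[Local completeness]\label{thm:exact}
A plain set $Z$ is locally invariant if and only if it is view-safe in the projection.
\end{theorem}

The number three in the definition of a view arises as follows. A violation needs at most two pending ends, together with the right state. Reaching that state may consume a third pending end. However, the end of a free action can be applied in any state. For three free actions we therefore only need to know that they can run together somewhere, and this can be established without a fourth.

\begin{remark}\label{rem:ext}
The proof gives two further statements.
\begin{enumerate}[(a)]
\item Suppose that $Z$ is plain and that the end of each lock $a$ deletes no atom of $Z$ other than $p_a$. Then a failure of the test is witnessed by an execution of the projection in which every action ends.
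\item Theorem~\ref{thm:exact} remains true if instantaneous actions and starts may have negative preconditions on $Z$, provided that every free action whose end deletes an atom of $Z$ also adds one at its end.
\end{enumerate}
\end{remark}

\begin{example}[\textsf{Hoist} domain]\label{ex:strict}
Take at least two crates. Condition (H1) fails because $\texttt{lift}_*^{end}$ is not strongly safe. Condition (H2) fails because \texttt{drop} and \texttt{load} belong to $\Delta$ and can start together, contrary to (N1). So neither earlier theorem applies.

Nevertheless, every step preserves the bound
\[
w(s)+(\text{number of running \texttt{lift} actions})\le 1 .
\]
In $\{\mathit{av}\}$, only starts of \texttt{lift} and \texttt{unload} can change the state, and any two of them interfere. In $\{\mathit{lf}_y\}$, the only possible change replaces $\mathit{lf}_y$ by $\mathit{av}$. In the empty state, the only possible change is the end of the single running \texttt{lift}. Hence $Z$ is locally invariant, and by Theorem~\ref{thm:exact} it is view-safe.
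\end{example}

\section{Action Schemas}\label{sec:lifted}

A \emph{template} $\cT$ is a finite set of components. Each component is a relation with $k$ \emph{fixed} argument positions, listed in a given order, and at most one further \emph{counted} position. An \emph{instance} $\gamma$ assigns $k$ objects to the fixed positions. The set $\gamma(\cT)$ consists of the atoms of the components with these fixed arguments and any counted argument.

Literals in schemas have variables as arguments, and problems have at least one object. We use the following conventions.
\begin{enumerate}[(L1)]
\item Groundings and instances are injective, as in \citet{BFS17}.
\item A relation occurs in at most one component.
\item A literal on a relation of $\cT$ may be universally quantified only in the counted position, and only if it is a negative condition or a delete effect.
\end{enumerate}

Following \citet{BFS17}, we divide the literals of a schema on relations of $\cT$ into \emph{classes}, according to their tuple of variables in the fixed positions. We regard each class as a schema. By (L1), at most one class of a ground action meets $\gamma(\cT)$. A class whose tuple repeats a variable never does, and we discard it. The variables of a class that are neither in its tuple nor quantified are its \emph{counted variables}. Let $m$ be the largest number of counted variables in a class.

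\begin{definition}[Local domains]
Take $k$ fixed objects and $n$ \emph{spare} objects. Let $Z_n$ be the instantiation of $\cT$ at the fixed objects. The domain $\cS_n$ has the atoms $Z_n$, and all its states of weight at most one are initial. Its actions are the classes, with their tuples bound to the fixed objects and their counted variables bound injectively to spare objects. The template $\cT$ is \emph{locally invariant} if $Z_n$ is invariant in $\cS_n$ for every $n$.
\end{definition}

Consider a problem with $k+n$ objects and an instance $\gamma$. Up to renaming, the projected actions that mention $\gamma(\cT)$ are actions of $\cS_n$. All actions of $\cS_n$ arise in this way once $n$ is at least the number of parameters of every schema. Moreover, executions of $\cS_n$ are executions of $\cS_{n'}$ for $n'\ge n$, with the new atoms remaining false. Hence $\cT$ is locally invariant exactly when $\gamma(\cT)$ is locally invariant for all sets of objects, all instances $\gamma$ and all initial states of weight at most one.

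Distinct unquantified literals of a class denote distinct atoms. Properness and plainness can therefore be read from the classes, and we apply these words to $\cT$.

\begin{theorem}[Lifted test]\label{thm:lifted}
Assume (L1)--(L3), let $\cT$ be proper, and put $N=6m+1$.
\begin{enumerate}[(i)]
\item If $Z_N$ is view-safe in $\cS_N$, then $\cT$ is locally invariant. In particular, in every problem, each set $\gamma(\cT)$ of initial weight at most one is invariant. For fixed $m$, the test takes time polynomial in the lifted domain and the template.
\item If $\cT$ is plain, it is locally invariant if and only if $Z_N$ is view-safe in $\cS_N$.
\item Local invariance of plain templates is decidable in time polynomial in the lifted domain and the template, with no bound on $m$ or on arities.
\end{enumerate}
\end{theorem}

\begin{example}[\textsf{Hoist} domain]
The template has the components \texttt{available}$(x)$ and \texttt{lifting}$(x,y)$, with $y$ counted. Here $m=1$, so one test with a hoist and seven spare objects certifies the template for all problems.
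\end{example}

\section{Limits of Exact Tests}\label{sec:hard}

Plainness makes three demands. The next result shows what happens when they are relaxed. It holds even if all relations are nullary, $Z$ contains all atoms, and all states of weight at most one are initial. It therefore applies at both the ground and the lifted level.

\begin{theorem}\label{thm:hard}
Deciding local invariance is:
\begin{enumerate}[(i)]
\item EXPSPACE-hard for proper sets without negative conditions;
\item undecidable for proper sets in general;
\item coNP-hard for proper sets without at-end conditions;
\item coNP-hard without negative and at-end conditions, if properness is not required.
\end{enumerate}
\end{theorem}

In particular, no decidable condition characterises local invariance for all proper templates.

\section{Related Work}\label{sec:related}

\subsection{Temporal invariant synthesis}

The closest work is \citet{BFS17}, published in revised form as \citet{BFS18}. Our theorem numbers and comparison refer to the 2017 version. Templates, classes, strong safety and auxiliary actions are taken from it. Its lifted checks have lower polynomial degree than ours, and they can exploit interference on literals outside the template. View safety of the whole domain covers such cases at the ground level, but our polynomial tests read only the template's literals.

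\citet{R14} computes temporal invariants of ground tasks by an inductive algorithm. It uses durations and all the atoms of the task, so it is not confined to local invariants. It addresses one task at a time, whereas Theorem~\ref{thm:lifted} covers all sets of objects.

\subsection{Lifted invariants in classical planning}

The use of templates goes back to \citet{H09}. \citet{F20} relates that method to the fact-alternating mutex groups of \citet{FK18} and extends it. The idea of certifying a schematic invariant on a small grounding, which we use in Theorem~\ref{thm:lifted}(i), is due to \citet{R17}. These works concern instantaneous actions.

\subsection{Parameterised verification and complexity}

The closure $\cV$ adapts the view abstraction of \citet{AHH13}. They prove completeness for a class of well-quasi-ordered systems, with a view size that depends on the system. We add the mark, treat simultaneous events and over-all conditions, and prove that one fixed size is exact for every plain set.

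Representing a counter by pending tasks is familiar from asynchronous programs \citep{GM12}. Self-overlap is also known to make temporal plan existence EXPSPACE-hard \citep{R07} or undecidable \citep{G22}, depending on the model of time. Our counter reductions use no duration constraints, and at most one atom is true until the violation occurs.

\section{Conclusions and Future Work}\label{sec:concl}

For proper templates, view safety strictly extends the isolation and non-intertwining conditions for invariance. For plain templates, it characterises local invariance and gives a polynomial decision procedure at the lifted level, under the conventions (L1)--(L3).

We leave open the complexity of local invariance when negative conditions occur only in starts and instantaneous actions, and free ends may delete without adding. Our necessity results also do not take duration constraints or a ban on self-overlap into account, although soundness holds under both. Finally, we have not implemented the test, and a practical version would need to avoid enumerating all small steps.

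\section*{Appendix: Proofs}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:small}}]
Consider a step by $H$ from a covered marked configuration $(s,\ell,R)$ to a state $s'$. In both parts we choose a sub-happening $H_0\le H$ that contains:
\begin{itemize}
\item the end of $\ell$, if $H$ does;
\item an event $d$ that deletes the atom of $s$, if $s$ has an atom that is not in $s'$.
\end{itemize}
No event of $H$ adds such a lost atom. By Proposition~\ref{prop:sub}, the state $u=\xi(s,H_0)$ therefore satisfies $s\cap s'\subseteq u\subseteq s'$. Note also that removing occurrences from $R$ leaves the source covered.

(i) Write the given view as $(s',\ell',K+B)$, where $K$ continues from $R$ and $B$ is started by $H$. Complete $H_0$ with the starts of $B$ and the carrier, if there is one. Keep in $R$ only $K$ and the occurrences that $H_0$ ends. Then $u=s'$. Everything that runs afterwards also runs after the original step, so the over-all conditions hold. With the same carrier we obtain the same mark, and hence the given view. The occurrences involved are $\ell$, those of $K+B$, and those of $d$ and the carrier. There are at most six.

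(ii) Choose two atoms of $s'$. For each one that is not in $s$, put in $H_0$ an event that adds it. If $d$ starts a lock $b$, also include an event that adds $p_b$. Such an event exists because $p_b\in s'$, while $s\cap s'=\emptyset$ whenever $d$ is present. Keep in $R$ only the occurrences that $H_0$ ends. Then $u$ contains the two chosen atoms, and at most five occurrences are involved.

It remains to check the over-all conditions in $u$. The negative ones hold because $u\subseteq s'$. If $\ell$ continues, its atom lies in $s\cap s'\subseteq u$. The atom $p_b$ has been added. Any other lock started by $H_0$ adds an atom, which by properness is its own.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:compare}}]
We use the following classification \citep[Corollary~21]{BFS17}. Consider an event that is applicable in some state, has at most one positive precondition in $Z$, and adds an atom of $Z$. It is strongly safe if and only if it adds exactly one atom $q$ of $Z$ and is of one of two kinds:
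\begin{itemize}
\item \emph{balanced}: it has a positive precondition in $Z$, which it deletes or adds;
\item \emph{bounded}: it has none, and each atom of $Z\setminus\{q\}$ is a negative precondition or a delete effect.
\end{itemize}

\emph{Reduction to the ends.} Consider a step by $H$ from $s$ to $s'$, with $w(s)\le1$. By Proposition~\ref{prop:sub}(ii), we can compute $s'$ by applying first the $\Delta$-ends, then all other events except the $\Delta$-starts, and finally the $\Delta$-starts. Let $u$ be the state before the last group. Suppose that
\begin{equation}\label{eq:ends}
\text{the weight after the $\Delta$-ends is at most one.}
\end{equation}
The events of the middle group are strongly safe, so $w(u)\le1$. We claim that $w(s')\le1$ as well. This is clear if all the $\Delta$-starts in $H$ are strongly safe.

Otherwise, let $a^{st}\in H$ fail to be strongly safe. It has at most one positive precondition in $Z$ and adds an atom of $Z$. By properness, $a_*^{st}$ has the same positive preconditions in $Z$ as $a^{st}$. Now $a_*^{st}$ is strongly safe and, by (H0), applicable in some state. It is not balanced, since $a^{st}$ would then be balanced too. So it is bounded, and adds a single atom $q$ of $Z$. Every other atom of $Z$ is thus a negative over-all condition of $a$, or a negative precondition or delete effect of $a^{st}$. In the first case it is false in $s'$ because $a$ is running. In the other cases it is false in $s'$ by non-interference. Hence $w(s')\le1$.

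\emph{Case (H1).} We show that \eqref{eq:ends} always holds. If $H$ ends $a\in\Delta$, then $a_*^{end}$ is applicable in $s$, so $a^{end}$ alone leads to weight at most one. With the condition on pairs, this shows that the $\Delta$-ends of $H$ add at most one atom of $Z$ in total. If they add none, \eqref{eq:ends} is clear. If they add $q$, apply first an end that adds $q$. Then $q$ is the only true atom of $Z$, and the remaining ends add no other.

\emph{Case (H2).} For a running action $a\in\Delta$, we say that:
\begin{itemize}
\item $a$ is \emph{fresh} in $s$ if $s$ can be reached from weight at most one by $\{a^{st}\}$, followed by happenings without $\Delta$-starts or $\Delta$-ends;
\item $a$ is \emph{alive} in $s$ if some sequence of happenings that finishes with $\{a^{end}\}$ is applicable from $s$.
\end{itemize}
Both sequences must respect over-all conditions as in the definition of an $a$-run. Their concatenation is then an $a$-run. Consider this property of a marked configuration with state $s$:
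\begin{itemize}
\item[$(\dagger)$] At most one running occurrence of an action in $\Delta$ is alive in $s$, and any such occurrence is fresh in $s$.
\end{itemize}
A failure of $(\dagger)$ involves only $s$ and at most two occurrences. So $(\dagger)$ holds for a marked configuration if and only if it holds for all its views. It holds for the initial views. It is therefore enough to show that a step from a configuration satisfying $(\dagger)$ satisfies \eqref{eq:ends} and preserves $(\dagger)$.

An action of $\Delta$ that ends in $H$ is alive in $s$. Hence $H$ has at most one $\Delta$-end, and \eqref{eq:ends} is trivial if it has none. Suppose that it has one, $a^{end}$. Then $a$ is fresh. Let $s_0$ and $s_1$ be the states before and after $a^{st}$ in a sequence that shows this. The event $a_*^{st}$ is applicable in $s_0$, so $w(s_1)\le1$. The event $a_*^{end}$ is applicable in $s$, and (N3) gives $s\cap Z\subseteq s_1\cap Z$.

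We now argue as in Theorem~39 of \citet{BFS17}. By (H0), the pair $(a_*^{st},a_*^{end})$ is executable from some state $t$.
\begin{itemize}
\item If $s\cap Z=s_1\cap Z$, replace $t\cap Z$ by $s_0\cap Z$. The pair is still executable, and its result agrees on $Z$ with $\xi(s,\{a^{end}\})$. By (H2), this result has weight at most one.
\item Otherwise $s\cap Z=\emptyset$, so $a_*^{end}$ has no positive precondition in $Z$. Remove from $t$ all atoms of $Z$ that $a_*^{st}$ does not require. The pair is still executable, now from weight at most one. By (H2), $a^{end}$ adds at most one atom of $Z$.
\end{itemize}
In both cases \eqref{eq:ends} holds, and so $w(u)\le1$ and $w(s')\le1$.

Finally, we check $(\dagger)$ in the target. Suppose that a continuing occurrence of some $a\in\Delta$ is alive in $s'$. It is then alive in $s$, so it is the only such occurrence, it is fresh in $s$, and $H$ has no $\Delta$-end. Join its fresh sequence, $H$, and its continuation from $s'$ into an $a$-run. By (N2), $H$ has no $\Delta$-start. Thus $a$ is fresh in $s'$, and $(\dagger)$ holds.

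Suppose instead that no continuing occurrence is alive in $s'$, but that a newly started $a\in\Delta$ is. The $\Delta$-starts of $H$, applied in $u$, begin an $a$-run. By (N1), $a^{st}$ is the only one. So $a$ is fresh in $s'$, and again $(\dagger)$ holds.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:exact}}]
One direction is Theorem~\ref{thm:sound}. For the other, work in the projection and assume that $Z$ is invariant there. All conditions are positive, ends have no preconditions, and free actions have no over-all conditions. In particular, a happening applicable in $s$ is applicable in every $t\supseteq s$, and its result there contains its result in $s$.

Call a view $(s,\ell,M)$ \emph{good} if it has the following properties.
\begin{itemize}
\item[(A)] If $M$ consists of at most two free actions, then some reachable configuration $(t,Q)$ has $t\supseteq s$ and $M\le Q$, and its running locks are exactly $\ell$.
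\item[(B)] If $M$ consists of three free actions, then some reachable configuration $(t,Q)$ has $M\le Q$ and at most one running lock.
\item[(C)] If $M$ is a single lock $c$, then $c^{st}$ is applicable in $s=\{p_c\}$ and leaves $s$ unchanged.
\end{itemize}
The initial views are good. Fix a marked configuration $(s,\ell,R)$ all of whose views are good, and a step from it by $H$ to a state $s'$. We show that $w(s')\le1$ and that, for any choice of carrier, all views of the target are good. By induction on the construction of $\cV$, this proves view safety.

\emph{Replaying part of the step.} Let $H_0\le H$, and let $K$ be a multiset of free occurrences in $R$ that $H$ does not end. Suppose that:
\begin{itemize}
\item[(r1)] $|K|$ plus the number of free occurrences ended by $H_0$ is at most two;
\item[(r2)] every start of a lock in $H_0$ adds an atom;
\item[(r3)] if $\ell$ is non-empty and $H_0$ does not end it, then $p_\ell\in\xi(s,H_0)$.
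\end{itemize}
We claim that some reachable configuration has the following properties. Its state contains $\xi(s,H_0)$. The actions of $K$ and those started by $H_0$ are running. Its running locks are exactly those started by $H_0$, together with $\ell$ if $H_0$ does not end it.

To see this, apply (A) to the view formed by $K$ and the free occurrences ended by $H_0$. In the resulting configuration, start one copy of each unmarked lock occurrence that $H_0$ ends, one at a time. By (C), each start is applicable and the state continues to contain $s$. Since $s$ contains the atoms of all running locks, these are steps. Now apply $H_0$. It is applicable, and all the occurrences that it ends are running. The remaining locks have their atoms true by (r2), properness and (r3). This proves the claim.

Condition (r3) is automatic if $H_0$ contains the end of $\ell$ whenever $H$ does. Indeed, a continuing mark has its atom in $s\cap s'$, and Proposition~\ref{prop:sub}(i) applies.

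\emph{The weight of $s'$.} Suppose that $s'$ has two distinct atoms. For each of the two that is not in $s$, put in $H_0$ an event that adds it. Include the end of $\ell$ if it is in $H$. By Proposition~\ref{prop:sub}(i), $\xi(s,H_0)$ contains both atoms. Replaying $H_0$ with $K=\emptyset$ contradicts invariance. So $w(s')\le1$.

Now let $(s',\ell',K+B)$ be a view of the target, where $K$ continues from $R$ and $B$ is started by $H$. Let $H_1$ consist of the starts of $B$, together with the end of $\ell$ if it is in $H$.

\emph{Property (A).} Suppose that $K+B$ consists of at most two free actions. Obtain $H_0$ from $H_1$ by including the carrier, if there is one and it is not already present. Then $\xi(s,H_0)\supseteq s'$. Only the carrier can start a lock in $H_0$, so (r2) holds, and (r3) holds too. If (r1) holds, the replay has exactly $\ell'$ as its running locks, and this gives (A).

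If (r1) fails, then $|K|=2$, $B$ is empty, and the carrier is the end of a free occurrence $c$ in $R$. In particular, $\ell'$ is empty. By (B) for the view $(s,\ell,K+c)$, these three actions run together in a reachable configuration with at most one lock. End that lock, if it is present, and then end $c$. Both are steps, because ends have no preconditions and only free actions remain. Afterwards $K$ is running and no lock is. The state contains the atom added by the carrier, so it contains $s'$. This gives (A).

\emph{Property (B).} Suppose that $K+B$ consists of three free actions. If $B$ is empty, use (B) for $(s,\ell,K)$. Otherwise $|K|\le2$, and we replay $H_1$. It ends no free action and starts no lock. Afterwards $K+B$ is running, with at most the lock $\ell$.

\emph{Property (C).} Suppose that $K+B$ is a single lock $c$. Since $c$ is running, $s'=\{p_c\}$. If $c$ continues from $R$, then $s=s'$ and (C) is inherited. If $c$ is new and $s=s'$, then (C) follows from Proposition~\ref{prop:sub}(i).

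In the remaining case, $c$ is new and $p_c\notin s$. There is then a carrier $e$. It is not the start of this occurrence of $c$, since that occurrence is unmarked. As $e$ adds $p_c$, the event $c^{st}$ does not delete $p_c$. By properness, it adds no other atom. It suffices to show that $c^{st}$ has no precondition.

Suppose that it has a precondition $p$. Then $s=\{p\}$ with $p\ne p_c$, and $e$ does not delete $p$, by non-interference. Hence $\xi(s,\{e\})\supseteq\{p,p_c\}$. A non-empty mark has the atom $p$, so $H_0=\{e\}$ and $K=\emptyset$ satisfy (r1)--(r3). The replay contradicts invariance. This proves (C).
\end{proof}

\begin{proof}[\textbf{Proof of Remark~\ref{rem:ext}}]
(a) The preceding proof uses invariance only in its two contradictions. In both, the replay reaches weight at least two, and its running locks have pairwise distinct atoms. If the test fails, such a configuration is therefore reachable. Under the additional hypothesis, its locks can be ended one at a time, followed by its free actions.

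(b) Strengthen (A) by requiring $t=s$. By (C), the replay then applies $H_0$ in $s$ itself, so negative preconditions are satisfied. In the proof of (A), if $s'\ne\emptyset$, the state obtained contains $s'$ and hence equals it, by invariance. If $s'=\emptyset$, also put in $H_0$ an event of $H$ that deletes the atom of $s$, if there is one. This event adds nothing, so it is not the end of a free action. It does not start a lock either, since no lock can run in $s'$. Thus (r1)--(r3) hold, and the replay reaches the empty state.

In the last case of (C), the same argument excludes positive preconditions of $c^{st}$. Moreover, $p_c$ is not a negative precondition of $c^{st}$, because the carrier adds it. The rest of the proof is unchanged.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lifted}}]
(i) By Theorem~\ref{thm:sound}, $Z_N$ is invariant in $\cS_N$. This also settles every $n<N$. Let $n>N$, and let $\cV_N$ be the closure in $\cS_N$. It is preserved by permutations of the spare objects.

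Say that an action \emph{mentions} the objects bound to its counted variables, and that a state mentions the spare objects in its true atoms. Let $\cU$ consist of the views of $\cS_n$ that an injective renaming of their mentioned objects takes into $\cV_N$. By symmetry, every injective renaming into the spare objects of $\cS_N$ then does so. The set $\cU$ contains the initial views.

Consider a small step of $\cS_n$ whose source is covered by $\cU$. Its occurrences and its source state mention at most $6m+1=N$ objects. By (L3), its target mentions no others. Rename these objects injectively into the spare objects of $\cS_N$. This preserves conditions, interference and successor states, because it preserves equalities between atoms and a quantified literal concerns all atoms of its component in either domain. We obtain a step of $\cS_N$ whose source is covered by $\cV_N$. Its target has weight at most one and, for any choice of carrier, is covered by $\cV_N$. So the original target has weight at most one and is covered by $\cU$.

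By Proposition~\ref{prop:small}, $\cU$ contains the closure in $\cS_n$, and $Z_n$ is view-safe. Theorem~\ref{thm:sound} gives invariance. Finally, $\cS_N$ has at most $N^m$ actions per class and at most $k+N$ atoms per component. Corollary~\ref{cor:poly} gives the time bound.

(ii) This follows from (i) and from Theorem~\ref{thm:exact} applied to $\cS_N$.

(iii) We reduce in polynomial time to the case $m\le4$, in three stages.

\emph{First}, discard the classes whose actions cannot be started or executed alone from any state of weight at most one. These actions are recognisable syntactically. They are:
\begin{enumerate}[(a)]
\item actions whose first event has at least two preconditions;
\item locks $a$ whose start deletes $p_a$ without adding it;
\item locks $a$ whose start requires an atom $p\ne p_a$ and adds nothing.
\end{enumerate}
We check that local invariance is unaffected. Take an execution that first exceeds weight one at its last step. Actions of kind (a) are never applicable in it. Actions of kind (b) cannot start, by non-interference. If an action $a$ of kind (c) occurs, consider the first step that starts one. Its source state is $\{p\}$, and another event $e$ adds $p_a$ without deleting $p$. Replace that step by $e$ alone and stop. The running locks keep their atom $p$, and if $e$ starts a lock it adds that lock's atom. So this is a step to weight at least two. Since $e$ adds an atom, it is not a start of kind (c). The new execution therefore uses no discarded action.

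\emph{Second}, if an event of a remaining class has at least two add effects, reject. Running that action alone reaches weight at least two, because there are no at-end conditions.

\emph{Third}, each class now has at most one precondition, at most one over-all atom, and at most one add effect in each of its one or two events. At most four counted variables occur in these literals. The other counted variables occur only in delete effects. Erase the delete effects in which they occur.

This also preserves local invariance. Since all conditions are positive and interference can only decrease, an execution before the erasure gives one after it whose states contain the original states. Conversely, take an execution after the erasure, and bind the erased variables of every occurrence to new spare objects. The atoms on those objects are never true, required or added. Deleting them changes no state and creates no interference. We obtain an execution before the erasure, with the same states, in a larger local domain.

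The resulting template is plain and has $m\le4$, so (i) and (ii) decide it in polynomial time.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:hard}}]
For distinct atoms, let $p\Rightarrow q$ denote an event that requires and deletes $p$ and adds $q$. The constructions for (i)--(iii) have no locks, so they are proper.

(i) Consider a finite automaton with counters over $\mathbb{N}$, initially zero. Each instruction increments or decrements one counter, and decrements are blocked at zero. Deciding whether a control state $q_f$ is reachable from $q_0$ is EXPSPACE-hard \citep{L76,E98}.

The atoms are the control states, $\mathit{init}$, $\mathit{bad}$, and $\mathit{in}_c^\pm$ and $\mathit{out}_c^\pm$ for each counter $c$. The durative actions are:
\begin{center}
\begin{tabular}{l|l|l}
action & start & end\\\hline
$G$ & $\mathit{init}\Rightarrow q_0$ & requires $q_f$, adds $\mathit{bad}$\\
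$C_c$, for each counter $c$ & $\mathit{in}_c^+\Rightarrow\mathit{out}_c^+$ & $\mathit{in}_c^-\Rightarrow\mathit{out}_c^-$\\
one for each instruction $(p,c\pm1,q)$ & $p\Rightarrow\mathit{in}_c^\pm$ & $\mathit{out}_c^\pm\Rightarrow q$
\end{tabular}
\end{center}
In a state of weight one, an applicable event $p\Rightarrow q$ interferes with every other applicable event. So only the end of $G$ can cause a first violation. Nothing adds $\mathit{init}$, so $G$ starts at most once, and only as the first event.

After that start, whenever the true atom is a control state, the running actions are $G$ and some copies of the actions $C_c$. We read the numbers of copies as the counter values. Unless $G$ ends, the only way to continue is to start an instruction, apply the matching event of $C_c$, and end the same instruction. This changes the number of copies as the instruction prescribes, and it gets stuck on a decrement at zero. Hence $G$ can end, producing $\{q_f,\mathit{bad}\}$, if and only if $q_f$ is reachable. Since EXPSPACE is closed under complement, (i) follows.

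(ii) Add an atom $z_c$ for each counter, and give $C_c$ the over-all condition $\neg z_c$. Represent a zero test from $p$ to $q$ by an action with start $p\Rightarrow z_c$ and end $z_c\Rightarrow q$. It can start in $\{p\}$ exactly when no copy of $C_c$ is running. The construction now simulates two-counter machines, whose halting problem is undecidable \citep{M67}.

(iii) Take a CNF formula with $n$ variables and $r$ clauses. The atoms are $\mathit{init}$, $\mathit{bad}$, $v_0,\dots,v_{n+r}$, and $o_{j,\lambda}$ for each literal $\lambda$ of clause $j$. The actions are as follows.
\begin{itemize}
\item An action $G$ has start $\mathit{init}\Rightarrow v_0$. Its end adds $\mathit{bad}$ and deletes every atom except $\mathit{bad}$ and $v_{n+r}$.
\item Each literal $\lambda$ of variable $i$ has an action with start $v_{i-1}\Rightarrow v_i$. Its over-all condition forbids all atoms $o_{j,\bar\lambda}$, and its end deletes every atom.
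\item Each atom $o_{j,\lambda}$ has the instantaneous actions $v_{n+j-1}\Rightarrow o_{j,\lambda}$ and $o_{j,\lambda}\Rightarrow v_{n+j}$.
\end{itemize}
Every end interferes with every event $p\Rightarrow q$, and the end of $G$ interferes with the ends of the literal actions. Ending $G$ in $\{v_{n+r}\}$ gives weight two. Any other step with an end, from weight at most one, leaves $\emptyset$ or $\{\mathit{bad}\}$, and no violation can follow.

A violation therefore exists exactly when we can move from $\mathit{init}$ to $v_{n+r}$ without ending anything. Such an execution starts one literal action for each variable, and then passes through a literal of each clause whose complement was not chosen. This is possible if and only if the formula is satisfiable.

(iv) Take a CNF formula with at least one clause. Use an atom $x_\lambda$ for each literal, and two atoms $c_j,c'_j$ for each clause. Each literal $\lambda$ has one durative action. Its start has no precondition, adds $x_\lambda$, deletes $x_{\bar\lambda}$, and adds $c_j$ and $c'_j$ for every clause $j$ that contains $\lambda$. Its over-all condition requires all the atoms $c_j$ and $c'_j$. Its end is empty.

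The first non-empty happening of an execution must start a consistent set of literals and leave all clause atoms true. At most one atom was true before it, so these literals meet every clause. Conversely, the literals of a satisfying assignment can all start together, which gives weight at least two. So $Z$ is invariant if and only if the formula is unsatisfiable.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abdulla et al.(2013)]{AHH13}
Abdulla, P.A., Haziza, F., Hol\'ik, L., 2013. All for the price of few (parameterized verification through view abstraction). In: Proc. VMCAI.

\bibitem[Bernardini et al.(2017)]{BFS17}
Bernardini, S., Fagnani, F., Smith, D.E., 2017. Extracting lifted mutual exclusion invariants from temporal planning domains. arXiv:1702.01886.

\bibitem[Bernardini et al.(2018)]{BFS18}
Bernardini, S., Fagnani, F., Smith, D.E., 2018. Extracting mutual exclusion invariants from lifted temporal planning domains. Artificial Intelligence 258, 1--65.

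\bibitem[Esparza(1998)]{E98}
Esparza, J., 1998. Decidability and complexity of Petri net problems: an introduction. In: Lectures on Petri Nets I, LNCS 1491.

\bibitem[Fi\v{s}er(2020)]{F20}
Fi\v{s}er, D., 2020. Lifted fact-alternating mutex groups and pruned grounding of classical planning problems. In: Proc. AAAI.

\bibitem[Fi\v{s}er and Komenda(2018)]{FK18}
Fi\v{s}er, D., Komenda, A., 2018. Fact-alternating mutex groups for classical planning. Journal of Artificial Intelligence Research 61, 475--521.

\bibitem[Fox and Long(2003)]{FL03}
Fox, M., Long, D., 2003. PDDL2.1: An extension to PDDL for expressing temporal planning domains. Journal of Artificial Intelligence Research 20, 61--124.

\bibitem[Ganty and Majumdar(2012)]{GM12}
Ganty, P., Majumdar, R., 2012. Algorithmic verification of asynchronous programs. ACM Transactions on Programming Languages and Systems 34(1).

\bibitem[Gigante et al.(2022)]{G22}
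Gigante, N., Micheli, A., Montanari, A., Scala, E., 2022. Decidability and complexity of action-based temporal planning over dense time. Artificial Intelligence 307.

\bibitem[Helmert(2009)]{H09}
Helmert, M., 2009. Concise finite-domain representations for PDDL planning tasks. Artificial Intelligence 173, 503--535.

\bibitem[Lipton(1976)]{L76}
Lipton, R.J., 1976. The reachability problem requires exponential space. Technical Report 62, Yale University.

\bibitem[Minsky(1967)]{M67}
Minsky, M., 1967. Computation: Finite and Infinite Machines. Prentice-Hall.

\bibitem[Rintanen(2007)]{R07}
Rintanen, J., 2007. Complexity of concurrent temporal planning. In: Proc. ICAPS.

\bibitem[Rintanen(2014)]{R14}
Rintanen, J., 2014. Constraint-based algorithm for computing temporal invariants. In: Proc. JELIA.

\bibitem[Rintanen(2017)]{R17}
Rintanen, J., 2017. Schematic invariants by reduction to ground invariants. In: Proc. AAAI.

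\end{thebibliography}

\end{document}
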